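# Definability by regular expressions with memory: a classification by the shape of the node partition

Claude

*Autonomous unpublished manuscript*

## Abstract

The data values on the nodes of a graph partition the nodes into classes. Praveen and Srivathsan proved that it is EXPSPACE-complete to decide whether a binary relation on such a graph is defined by a regular expression with memory. We determine how far their upper bound can be improved by restricting the number and the sizes of the classes.

If every class has at most $m$ nodes, the problem is $\Sigma_2^p$-complete for $m=1$, NEXPTIME-complete for $m=2$, and EXPSPACE-complete for every $m\ge 3$. These lower bounds need only one edge label and a relation with one pair. More generally, for every restriction on the class sizes that is preserved by deleting nodes, the problem is in P or is complete for $\Sigma_2^p$, PSPACE, NEXPTIME or EXPSPACE, and we say which case applies.

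We also construct graphs with $n$ nodes, classes of size at most three and polynomially many edge labels, on which the shortest path witnessing definability has length $2^{2^{\Omega(n\log n)}}$. This is optimal up to the hidden constant.

## 1 Introduction

In a *data graph*, edges carry letters from a finite alphabet and nodes carry values from an infinite domain. Queries see these values only through equality, so what matters is the partition of the nodes into classes of equal value. Regular expressions with memory (REM), due to Libkin and Vrgoč [6], are a path query language for this model. An REM can store the values it meets in registers and compare them with later ones.

Praveen and Srivathsan [8] considered the problem of deciding whether a given relation on a data graph is the answer to some REM. It arises when a schema mapping has to be recovered from an example. They proved it EXPSPACE-complete, whereas the corresponding problem without data values is PSPACE-complete [1].

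In their hard instances, both the number of classes and their sizes grow with the input. Many attributes behave differently. An identifier belongs to one person, and an address to a few. An optional identifier is unique, except for one default value shared by everyone who lacks it. The algorithm of [8] runs in polynomial space when the number of classes is bounded, but gains nothing comparable in these examples. We ask which restrictions on the partition make the problem easier.

**Contributions** We prove the following.

1. If all data values are distinct, definability is $\Sigma_2^p$-complete. If a fixed positive number of values may be shared by arbitrarily many nodes, it is PSPACE-complete.
2. If every class has at most two nodes, definability is NEXPTIME-complete. It remains so when a fixed number of classes are exempt from the bound.
3. If every class has at most three nodes, definability is EXPSPACE-complete.
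4. These results extend to a classification of all restrictions on class sizes that are preserved by deleting nodes (Theorem 7).
5. With $\delta$ data values, $O(\delta)$ nodes and polynomially many letters, shortest witnesses can have length at least $2^{(\delta-2)!}$. For relations definable with a fixed number $k\ge2$ of registers, they can have length at least $2^{(1-o(1))\delta^k}$. The upper bounds that come from [8] match these up to a polynomial factor in the exponent (Theorem 20 and the remarks after it).

The difficulty is that a path must be followed under all $\delta!$ renamings of its values at once. Small classes do not reduce the number of renamings. They only limit each renaming to a constant amount of information. The question is whether a path can use this information as an exponentially large memory. For classes of size two we show that it cannot: each renaming has just two important positions, and away from these the path can be shortened. For classes of size three we show that it can, by spending exponentially many steps on each memory access.

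**Related work** The closest work is [8]. We use its EXPSPACE upper bound and its view of definability through renamed copies of a path. Antonopoulos, Neven and Servais [1] treat graphs without data values. Barceló and Romero [3] treat conjunctive queries and conjunctive regular path queries. We know of no earlier bounds for REM definability in terms of class sizes.

Two of our lower bounds pass through a variant of the parameterized automata of Barceló, Libkin and Reutter [2]. They prove that universality under the possibility semantics is EXPSPACE-complete, with no bound on the number of states. We need automata with two or three states, because the number of states becomes the size of a class. For three states we adapt an idea of Barrington [4], who showed that permutation branching programs of width three compute every Boolean function in exponential length. Checking a computation by many small automata goes back to Kozen [5]. Our two-state checkers are a nondeterministic form of the Brandt monoid gadgets of Steindl [9].

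## 2 Preliminaries

**Definition 1 (Data graph).** A *data graph* over a finite alphabet $\Sigma$ is a triple $G=(V,E,\rho)$, where $V$ is finite, $E\subseteq V\times\Sigma\times V$, and $\rho$ assigns a data value to each node. We put $D=\rho(V)$, $n=|V|$ and $\delta=|D|$. The *class* of $d\in D$ is $\rho^{-1}(d)$.

A *data path* of length $\ell$ is a sequence $w=d_0a_1d_1\cdots a_\ell d_\ell$ of values and letters. Its factor $d_ia_{i+1}\cdots d_j$ is written $w[i,j]$. Two data paths are concatenated by merging the last value of the first with the equal first value of the second.

A path in $G$ gives a data path when each node is replaced by its value. Let $R(w)$ be the set of pairs $\langle p,q\rangle$ joined by a path with data path $w$. We say that $w$ *connects* these pairs. Relations are composed from left to right, so $R(ww')=R(w)\circ R(w')$. The image of a set $X$ under a relation $M$ is written $X\cdot M$.

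Applying a bijection $\pi$ to the values of $w$ gives a *copy* $\pi(w)$. If $w$ and one of its copies both occur in $G$, then $\pi$ can be taken to be a permutation of $D$.

### 2.1 Queries and witnesses

REMs are given by the grammar
$$e ::= \varepsilon \mid a \mid e+e \mid e\cdot e \mid e^+ \mid e[c] \mid {\downarrow}\bar r.e .$$
Here ${\downarrow}\bar r$ stores the current value in the registers $\bar r$. The condition $c$ is a Boolean combination of equality tests between the current value and registers. An REM $e$ denotes a set $\mathcal L(e)$ of data paths, and it *defines* the relation $\bigcup_{w\in\mathcal L(e)}R(w)$ on $G$. The full semantics is in [6, 8]. Beyond the usual meaning of the regular operators, we need only the following.

**Fact 2** ([8, Fact 10 and Lemma 15]). *The language of every REM is closed under taking copies. For each data path $w$ there is an REM $e_{[w]}$, with one register per distinct value of $w$, whose language is the set of copies of $w$.*

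**Definition 3 (Witness).** Let $S\subseteq V\times V$ and $\langle u,v\rangle\in S$. A *witness* for $\langle u,v\rangle$ is a data path $w$ that connects $u$ to $v$ and satisfies $R(\pi(w))\subseteq S$ for every permutation $\pi$ of $D$.

The next lemma is implicit in [8].

**Lemma 4.** *A relation $S$ is definable by an REM iff each of its pairs has a witness.*

*Proof.* If $e$ defines $S$, then by Fact 2 any $w\in\mathcal L(e)$ connecting $u$ to $v$ is a witness for $\langle u,v\rangle$. Conversely, choose a witness $w$ for each pair and take the sum of the expressions $e_{[w]}$. The empty relation is defined using an unsatisfiable condition. ∎

**Example 5.** Over one letter $a$, let $G$ consist of a directed cycle on two nodes $p,q$ and a disjoint directed cycle on four nodes. Let $S=\{\langle p,p\rangle,\langle q,q\rangle\}$. If all values are distinct, then $\rho(p)\,a\,\rho(q)\,a\,\rho(p)$ is a witness for $\langle p,p\rangle$, and by symmetry $S$ is definable. Now let the longer cycle alternate between two values. Every data path of the shorter cycle then has a copy on the longer one, so $S$ is not definable.

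### 2.2 Definability problems

**Definition 6 (Shapes).** The *shape* of a data graph is the multiset of its class sizes. A family $\mathcal P$ of shapes is *hereditary* if it is closed under deleting a node, that is, under decreasing one size by one and discarding zeros. It is *bounded* if all its sizes are below some constant. Its *multiplicity* is the least $b\ge0$ such that the number of classes with more than $b$ nodes is bounded over $\mathcal P$. If there is no such $b$, the multiplicity is $\infty$.

For instance, the shapes with all sizes at most $m$ form a bounded family of multiplicity $m$. Unique identifiers with one default value give an unbounded family of multiplicity one.

The problem $\mathrm{Def}(\mathcal P)$ takes a data graph with shape in $\mathcal P$ and a binary relation $S$ on it, and asks whether some REM defines $S$. The alphabet is part of the input, and the number of registers is unrestricted. Hardness refers to polynomial-time reductions.

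**Theorem 7.** *For a hereditary family $\mathcal P$, the complexity of $\mathrm{Def}(\mathcal P)$ is as follows.*

| Multiplicity | $\mathcal P$ bounded | $\mathcal P$ unbounded |
|---|---|---|
| $0$ | in P | PSPACE-complete |
| $1$ | $\Sigma_2^p$-complete | PSPACE-complete |
| $2$ | NEXPTIME-complete | NEXPTIME-complete |
| $3$ or more | EXPSPACE-complete | EXPSPACE-complete |

*All lower bounds hold for $|S|=1$. Those for $\Sigma_2^p$, NEXPTIME and EXPSPACE hold even when also $|\Sigma|=1$.*

The first row follows from [1, 8]. The whole table is proved in Theorems 13, 18 and 19. Two consequences of heredity will be used for the lower bounds:

- A family of multiplicity at least $m$ contains every shape with sizes at most $m$.
- An unbounded family contains every shape with a single class.

Our reductions use many letters. The next lemma removes them.

**Lemma 8.** *Given $G$ with classes of size at most $m$, one can compute in polynomial time a graph $G'$ over one letter, also with classes of size at most $m$, whose nodes include those of $G$. A relation on the nodes of $G$ is definable in $G$ iff it is definable in $G'$.*

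*Proof.* Let $\Sigma=\{a_0,\dots,a_{L-1}\}$, where we may assume $L\ge2$. Keep the old nodes and their values, and put a loop on each. For every old node $p$ and every $j<L$, add a chain
$$p\to(p,j,1)\to\cdots\to(p,j,L+j-1).$$
Join its last node to every $q$ with $(p,a_j,q)\in E$. Give $(p,j,i)$ the new value $(\rho(p),j,i)$. Its class has the same size as that of $p$. Each edge labeled $a_j$ has become a path of length $L+j$.

Consider a path $\xi'$ of $G'$ between old nodes. Deleting its loops and contracting its chains gives a path $\xi$ of $G$. Any path of $G$ carrying a copy of the data path of $\xi$ can be expanded, with loops at the same places as in $\xi'$. The result carries a copy of the data path of $\xi'$. So if $\xi'$ carries a witness, then so does $\xi$.

Conversely, let $\xi$ carry a witness in $G$. Expand it to $\xi'$, taking the loop once at each node of $\xi$, including both ends. Let $\eta'$ carry a copy of the data path of $\xi'$. The loops are the only edges of $G'$ with equal values at both ends, so $\eta'$ takes loops exactly where $\xi'$ does.

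Between two successive loops, $\eta'$ goes from an old node to an old node in $L+j<2L$ steps. It therefore uses exactly one chain, of index $j$. So $\eta'$ is the expansion of a path of $G$ carrying a copy of the witness, and its endpoints belong to the relation. Lemma 4 concludes the proof. ∎

## 3 Graphs with Few Large Classes

This section sets up the tools for the upper bounds. Fix a path with nodes $u=v_0,\dots,v_\ell=v$ and data path $w=d_0a_1\cdots d_\ell$.

A *thread* is a pair $\theta=(p,\pi)$ of a node and a permutation of $D$. Its *state* at position $t$ is
$$X_t(\theta)=\{p\}\cdot R(\pi(w[0,t])).$$
Thus $w$ is a witness iff $\{p\}\times X_\ell(\theta)\subseteq S$ for every thread.

If $i<j$ and $v_i=v_j$, we may *cut* $w$ to $w'=w[0,i]\,w[j,\ell]$, which still connects $u$ to $v$. The cut is *safe for $\theta$* if the final state of $\theta$ on $w'$ is contained in $X_\ell(\theta)$. This holds in particular when $X_i(\theta)\subseteq X_j(\theta)$. A cut that is safe for all threads turns a witness into a shorter one. The basic pumping argument of [8] takes the following form.

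**Lemma 9.** *A shortest witness has length less than $n\,2^{n^2\delta!}$.*

*Proof.* There are $n\,\delta!$ threads, so the pair $(v_t,X_t)$ takes at most $n\,2^{n^2\delta!}$ values. A repetition gives a cut that is safe for all threads. ∎

Now fix $b\in\{1,2\}$ and a constant $c\ge1$. Assume that at most $c$ classes have more than $b$ nodes. These classes and their values are *large*, and the others are *small*.

The *anchors* of $\theta=(p,\pi)$ are position $0$ and the positions $t$ for which $\pi(d_t)$ is small. Let $\mathrm{an}(t)$ be the last anchor at or before $t$. Let $R_\theta(s,t)$ be the relation $R(\pi(w[s,t]))$, restricted to pairs with first component $p$ when $s=0$. Define the *tail* and, for $t\ge1$, the *leg* at $t$ by
$$T_t(\theta)=R_\theta(\mathrm{an}(t),t),\qquad M_t(\theta)=R_\theta(\mathrm{an}(t-1),t).$$
Omitting $\theta$, we have for $t\ge1$
$$M_t=T_{t-1}\circ R(\pi(w[t-1,t])),\qquad
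T_t=\begin{cases}R(\pi(d_t))&\text{if $t$ is an anchor,}\\ M_t&\text{otherwise,}\end{cases}\tag{1}$$
where $R(\pi(d_t))$ is the identity on the class of $\pi(d_t)$. The states satisfy
$$X_t=X_{\mathrm{an}(t)}\cdot T_t,\qquad\text{and for } t\ge1,\qquad X_t=X_{\mathrm{an}(t-1)}\cdot M_t.\tag{2}$$

A state can depend on all of $\pi$, but tails and legs depend on very little of it. Let $H_t$ consist of the first $c+2$ distinct values met when reading $w[0,t]$ backwards, or of all its values if there are fewer.

**Lemma 10.** *The tail $T_t(\theta)$, the leg $M_t(\theta)$, and whether $t$ is an anchor of $\theta=(p,\pi)$ depend only on $p$ and the restriction of $\pi$ to $H_t$.*

*Proof.* Let $y$ be the longest suffix of $w[0,t]$ with values in $H_t$. The claim is clear if $y=w[0,t]$. Otherwise $|H_t|=c+2$, so $\pi$ sends at least two elements of $H_t$ to small values. Then $y$ contains two anchors, and hence contains $\mathrm{an}(t-1)$. All three objects are therefore determined by $\pi(y)$. ∎

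A *cylinder* is a set of threads obtained by fixing $p$ and the restriction of $\pi$ to some nonempty set of at most $c+2$ values. There are at most $\kappa=n^{2c+5}$ cylinders. By Lemma 10, the function $T_t$ is described by $H_t$ and a table of at most $\kappa$ relations. Hence at most
$$\tau=n^{c+2}\,2^{n^2\kappa}$$
different functions occur among $T_0,\dots,T_\ell$.

## 4 Multiplicity at Most One

Take $b=1$, so that small classes are single nodes. Call a thread *blocked at $t$* if its leg is empty at some anchor $r$ with $1\le r\le t$. Let $B_t$ be the set of these threads. It grows with $t$, and by Lemma 10 it is a union of cylinders.

**Lemma 11.** *The state $X_t(\theta)$ is empty if $\theta\in B_t$, and is the range of $T_t(\theta)$ otherwise.*

*Proof.* The first claim follows from (2). Let $\theta\notin B_t$. We show that for every anchor $s\le t$, the state $X_s$ contains the domain of each relation $R_\theta(s,s')$. This holds for $s=0$ by definition. Suppose it holds for $s$, and let $r\le t$ be the next anchor. Then $X_r$ is the range of the nonempty leg $M_r$. So $X_r$ is the whole one-node class of $\pi(d_r)$, and the claim holds for $r$. Now apply (2) with the anchor $\mathrm{an}(t)$. ∎

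**Lemma 12.** *Suppose that, in addition, every class has at most $c$ nodes. Then a shortest witness has length polynomial in $n$ and $|\Sigma|$.*

*Proof.* We first show that only polynomially many functions $T_t$ occur. Let $t\ge1$. For $1\le k\le c$, let $y_k$ be the longest suffix of $w[0,t]$ with at most $k$ distinct values. For each $k$, record:

- the set of values of $y_k$, and its first value;
- whether $y_k$ starts at position $0$, at position $1$, or later;
- the letter and the value just before $y_k$, if they exist;
- the relation $R(f(y_k))$, for each injection $f$ from the values of $y_k$ to the large values.

The last item consists of at most $c!$ relations on a fixed set of at most $c^2$ nodes. So there are polynomially many records.

The record determines $T_t(\theta)$. It contains $d_t$, the only value of $y_1$, and if $\pi(d_t)$ is small then the tail is $R(\pi(d_t))$. Otherwise consider the longest suffix whose values $\pi$ sends to large ones. It has at most $c$ distinct values, and the preceding value, if any, is not among them. So it is one of the $y_k$, and the recorded sets of values tell us which. The tail is $R(\pi(y_k))$, preceded by the relation of the recorded step if there is one, and restricted to $p$ if it starts at position $0$.

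Each change of $B_t$ adds a cylinder that was not contained in it before. Hence $B_t$ takes at most $\kappa+1$ values, and the triple $(v_t,T_t,B_t)$ takes polynomially many. If it repeats at $i<j$, then $X_i=X_j$ by Lemma 11, and we can cut. ∎

**Theorem 13.** *The first two rows of Theorem 7 hold.*

*Proof.* **Upper bounds.** If $\mathcal P$ is bounded and has multiplicity zero, then $n$ is bounded. By Lemma 9, it suffices to try polynomially many paths.

If $\mathcal P$ is bounded and has multiplicity one, Lemma 12 applies. Guess a short witness for each pair of $S$, and check Definition 3 for a universally chosen $\pi$. This is a $\Sigma_2^p$ algorithm.

For any $\mathcal P$ of multiplicity at most one, guess a path edge by edge. Store the current node, the set $H_t$ in order of last occurrence, the table of $T_t$, and a set of cylinders whose union is $B_t$. This takes polynomial space. To compute an entry of the next table, extend its partial map to any permutation and use (1). Lemma 10 shows that the choice of extension is irrelevant. The same computation finds the newly blocked cylinders. At the node $v$, the witness condition can be tested by enumerating all threads and using Lemma 11. By Savitch's theorem, the problem is in PSPACE.

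**PSPACE-hardness.** With a single class we are in the setting of [1], and the reduction is short. Given a nondeterministic finite automaton (NFA), add a source with edges labeled $\triangleright$ to its initial states, and a sink with edges labeled $\triangleleft$ from its accepting states. Add a disjoint path $u\xrightarrow{\triangleright}h\xrightarrow{\triangleleft}v$, with a loop on $h$ for each letter of the NFA. Then $\{\langle u,v\rangle\}$ is definable iff the NFA rejects some word, which is PSPACE-hard to decide.

**$\Sigma_2^p$-hardness.** Let $\varphi$ be a CNF formula over $x_1,\dots,x_m$, and let $1\le k\le m$. It is $\Sigma_2^p$-hard to decide whether some assignment to $x_1,\dots,x_k$ has no extension satisfying $\varphi$ [10]. We build a graph with two components and pairwise distinct values. Below, $\beta$ ranges over $\{0,1\}$, $C$ over clauses, and $\lambda$ over the literals of $C$.

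The first component has nodes $u=u_0,u_1,\dots,u_k$, $h$, $v$, $x_i$ and $z_C$. Its edges are:

- $u_{i-1}\xrightarrow{\mathsf{set}_{i,\beta}}u_i$ for $1\le i\le k$;
- $u_k\xrightarrow{\#}h\xrightarrow{\triangleleft}v$;
- a cycle $h\xrightarrow{C}z_C\xrightarrow{\mathsf{var}_i}x_i\xrightarrow{\#}h$ whenever $x_i$ occurs in $C$.

The second component has nodes $u'$, $h'$, $v'$, $y_{i,\beta}$ for $i\le m$, and $z_{C,\lambda}$. Its edges are:

- for $1\le i\le k$, edges labeled $\mathsf{set}_{i,\beta}$ into $y_{i,1-\beta}$, from $u'$ if $i=1$ and from $y_{i-1,0}$ and $y_{i-1,1}$ otherwise;
- $y_{i,\beta}\xrightarrow{\#}h'$, $\;h'\xrightarrow{\triangleleft}v'$ and $h'\xrightarrow{C}z_{C,\lambda}$;
- $z_{C,\lambda}\xrightarrow{\mathsf{var}_i}y_{i,\beta}$, unless setting $x_i=\beta$ falsifies $\lambda$.

Let $S=\{\langle u,v\rangle\}$. A path from $u$ to $v$ selects bits $\beta_1,\dots,\beta_k$ by its first $k$ letters. Because of its first and last letters, it carries a witness iff no copy connects $u'$ to $v'$. Such a copy is an injective map from the visited nodes to the second component that preserves the traversed edges. It must send $u_i$ to $y_{i,1-\beta_i}$ for $1\le i\le k$.

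Suppose the selected bits extend to a satisfying assignment $\beta_1,\dots,\beta_m$. Send $x_i$ to $y_{i,\beta_i}$, and $z_C$ to $z_{C,\lambda}$ for a true literal $\lambda$. This gives a copy, so the path carries no witness.

Suppose they do not extend, and take a path with these bits that traverses all the cycles. A copy would send each visited $x_i$ to some $y_{i,\beta}$, and injectivity would force $\beta=\beta_i$ for $i\le k$. The image of each $z_C$ would name a literal of $C$ made true by this assignment. That is impossible, so the path carries a witness.

Lemma 8 reduces the alphabet to one letter. ∎

## 5 Multiplicity Two

### 5.1 Witnesses of exponential length

Take $b=2$, and name the nodes of each two-node class by the elements of $\mathbb Z_2$. A *rectangle* is a relation of the form $Y\times Z$, possibly empty.

Consider a relation between two small classes. If its domain or its range has at most one element, it is a rectangle. Otherwise it contains a bijection between two classes of size two. If it contains both bijections, it is again a rectangle. Thus a relation that is not a rectangle contains exactly one bijection $q\mapsto q+s$, and we call $s$ its *shift*.

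The two kinds of relations give two reasons for a cut to be safe. A rectangle forgets the previous state of a surviving thread. A sequence of other relations from a class back to itself, with total shift zero, can only enlarge the state.

**Lemma 14.** *Fix $c$. If at most $c$ classes have more than two nodes, then a shortest witness has length $2^{n^{O(1)}}$.*

*Proof.* Let $w$ be a witness. Call an anchor $t\ge1$ of $\theta$ a *reset* if $M_t(\theta)$ is a rectangle. The first anchor after $0$ is always a reset, since the domain of its leg is contained in $\{p\}$.

If $t\ge1$ is an anchor but not a reset, let $s_t(\theta)$ be the shift of $M_t(\theta)$. In all other cases put $s_t(\theta)=0$. Let $\sigma_t=s_1+\dots+s_t$, a function from threads to $\mathbb Z_2$. By Lemma 10, each $s_t$ is a sum of indicator functions of cylinders. So all the $\sigma_t$ lie in one vector space with at most $2^\kappa$ elements.

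Let $\mathrm{end}(\theta)$ be the first position where the state of $\theta$ is empty, or $\ell$ if there is none. For each thread, mark $\mathrm{end}(\theta)$ and the last reset strictly before it, if one exists. This marks at most $2n\,\delta!$ positions. Suppose that
$$\ell\ \ge\ (2n\,\delta!+1)\cdot n\,\tau\,2^\kappa ,$$
where the right side is $2^{n^{O(1)}}$. Then there are $i<j$ such that $(i,j]$ contains no marked position and
$$v_i=v_j,\qquad T_i=T_j,\qquad \sigma_i=\sigma_j .$$
We show that the cut at $i,j$ is safe for every thread $\theta=(p,\pi)$.

If $\mathrm{end}(\theta)\le i$, then $X_i(\theta)$ is empty and the cut is safe. Otherwise $\mathrm{end}(\theta)>j$, because this position is marked. In particular $X_j(\theta)$ is nonempty. There are two cases.

*Case 1: $\theta$ has no reset in $(i,j]$.* Let $s=\mathrm{an}(i)$ and $s'=\mathrm{an}(j)$. We claim that $X_s\subseteq X_{s'}$, and may assume $s<s'$.

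The anchors in $(s,s']$ are exactly those in $(i,j]$, so none is a reset. In particular $s\ne0$. The relation $R(\pi(w[s,s']))$ is the composition of their legs. It therefore contains the bijection from the class of $\pi(d_s)$ to that of $\pi(d_{s'})$ with shift $\sigma_j(\theta)-\sigma_i(\theta)=0$.

These two classes are equal. Indeed, $T_i(\theta)=T_j(\theta)$ is nonempty by (2), and its domain lies in both. So the bijection is the identity, which proves the claim. By (2),
$$X_i=X_s\cdot T_i\ \subseteq\ X_{s'}\cdot T_j=X_j .$$

*Case 2: $\theta$ has a reset in $(i,j]$.* Let $r$ be its last reset before $\mathrm{end}(\theta)$. Then $r>i$, and since $r$ is marked, $r>j$. The state $X_r$ is nonempty and $M_r$ is a rectangle, so by (2) $X_r$ is the entire range of $M_r$.

After position $i$, the shortened path makes the same steps as $w$ makes after $j$. Since $T_i=T_j$, recurrence (1) shows that its leg at position $r-(j-i)$ is $M_r$. Its state there is thus contained in the range of $M_r$, which is $X_r$. From that point on the two paths agree, so the inclusion persists to the end.

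Hence $w$ is not a shortest witness. ∎

### 5.2 A matching lower bound

We first develop two lemmas that will also serve for multiplicity three.

Fix integers $2\le k\le K$. A *valuation* is an injection $\nu:\{1,\dots,k\}\to\{1,\dots,K\}$. Let $\Gamma$ be an alphabet in which each letter $\gamma$ has an *index* $i_\gamma\in\{1,\dots,k\}$.

**Definition 15 (Parameterized automaton).** A *parameterized automaton* $A$ has a set $Q$ of states, sets of initial and accepting states, and a relation $A_\gamma(j,j')\subseteq Q\times Q$ for each $\gamma\in\Gamma$ and $1\le j,j'\le K$. For a valuation $\nu$, let $A[\nu]$ be the NFA in which $\gamma$ acts by $A_\gamma(\nu(1),\nu(i_\gamma))$. A word *escapes* $A$ if every $A[\nu]$ rejects it.

**Lemma 16.** *Given a list of parameterized automata over $\Gamma$ with at most $m$ states each, one can compute in polynomial time a data graph with classes of size at most $m$ and a relation $S=\{\langle u,v\rangle\}$ with the following properties.*

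1. *$S$ is definable iff some word escapes all the automata. In that case $k$ registers suffice.*
2. *Every witness is at least as long as the shortest such word.*

*Proof.* One component has nodes $u,v,y_1,\dots,y_k$ with distinct values. For all $i,i'$ and $\gamma$ it has edges
$$u\xrightarrow{\triangleright}y_i,\qquad y_i\xrightarrow{\triangleleft}v,\qquad y_i\xrightarrow{\#}y_{i'},\qquad y_1\xrightarrow{\gamma}y_{i_\gamma}.$$
Each automaton $A$ contributes a further component. It has two nodes $u_A,v_A$ with values of their own, and a node $(A,j,q)$ with value $(A,j)$ for each $j\le K$ and each state $q$. For all $j,j'$ its edges are:

- $u_A\xrightarrow{\triangleright}(A,j,q)$ for initial $q$;
- $(A,j,q)\xrightarrow{\triangleleft}v_A$ for accepting $q$;
- $(A,j,q)\xrightarrow{\#}(A,j',q)$ for all $q$;
- $(A,j,q)\xrightarrow{\gamma}(A,j',q')$ for $(q,q')\in A_\gamma(j,j')$.

A path from $u$ to $v$, with data path $w$, spells a word $g\in\Gamma^*$ once $\triangleright,\triangleleft,\#$ are deleted. Every word is spelled by some path. A copy of $w$ can connect only $\langle u,v\rangle$ and pairs $\langle u_A,v_A\rangle$.

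A copy connecting $u_A$ to $v_A$ replaces the values of the visited nodes $y_i$ injectively by values $(A,\nu(i))$. Extend $\nu$ to a valuation. The states along the path then form an accepting run of $A[\nu]$ on $g$. Conversely, each such run gives a copy connecting $u_A$ to $v_A$. So $w$ is a witness iff $g$ escapes all the automata.

It remains to count registers. Let $y$ be a witness with its first and last steps removed. It has at most $k$ distinct values. The expression $\triangleright\cdot e_{[y]}\cdot\triangleleft$ defines $S$, because the source and the sink of a component share their values with no other node of that component. ∎

Next we force the escaping word to be produced by a program. A *controller* has finitely many control states, among them an initial state and a different final state, and some bits that are initially $0$. A transition changes the control state and does one of two things. It either emits a letter of $\Gamma$, or requires one bit to have a specified value and then assigns a value to that bit. A run is *accepting* if it ends in the final state with all bits $0$.

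A nondeterministic Turing machine with space bound $s$ and a one-way output tape can be turned into a controller with $O(s)$ bits, of size polynomial in $s$ and in the size of the machine. One keeps the head position in the control state and erases the tape before accepting.

**Lemma 17.** *Let $A$ be a parameterized automaton with $m$ states. Let $\mathcal C$ be a controller with at most $2^K$ control states and at most $K(K-1)$ bits. One can compute in polynomial time three parameterized automata, with $m$, $2$ and $2$ states, whose letters are the transitions of $\mathcal C$. A word escapes all three iff it is an accepting run of $\mathcal C$ whose output escapes $A$.*

*Proof.* A transition emitting $\gamma$ gets index $i_\gamma$. All other transitions get index $2$. The first automaton is $A$, with each transition acting as the letter it emits, or as the identity if it emits nothing.

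Encode control states by distinct strings of $K$ bits, with $0^K$ for the initial state and $1^K$ for the final one. Each transition requires and assigns all of these $K$ state bits. A word is an accepting run iff, for every state bit and every memory bit, all requirements are met and the final value is correct.

One bit can be checked by an NFA with states $0,1$ and initial state $0$. A transition not involving the bit acts as the identity. A transition requiring $\beta$ and assigning $\beta'$ acts as
$$\{(\beta,\beta'),\ (1-\beta,0),\ (1-\beta,1)\}.$$
The only accepting state is the complement of the required final value. While the requirements are met, the only reachable state is the current value of the bit. From the first violation on, both states are reachable. So the NFA rejects exactly when the bit is handled correctly.

These checkers fit into two parameterized automata. One behaves under $\nu$ as the checker of state bit $\nu(1)$. For the other, add unused memory bits so that the memory bits can be named by the ordered pairs of distinct numbers up to $K$. Under $\nu$ it behaves as the checker of memory bit $(\nu(1),\nu(2))$. This respects Definition 15, since every transition involving a memory bit has index $2$. ∎

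We will refer to valuations by *addresses* $x(\nu)\in\{0,1\}^N$, where each bit $x_i(\nu)$ depends on a single entry of $\nu$. A letter with the index of that entry can act according to the bit $x_i$. In the two hardness proofs we take $k=N\ge2$ and $x_i(\nu)=\nu(i)\bmod 2$. We choose $K\ge2N$, polynomially bounded and large enough for Lemma 17. Then every string in $\{0,1\}^N$ is an address.

**Theorem 18.** *If $\mathcal P$ is hereditary of multiplicity two, then $\mathrm{Def}(\mathcal P)$ is NEXPTIME-complete. Hardness holds with classes of size at most two, one letter and one pair.*

*Proof.* For the upper bound, guess for each pair a witness of the length given by Lemma 14, and check it against all $\delta!$ permutations.

For the lower bound we reduce from succinct 3-SAT, which is NEXPTIME-complete [7, Chapter 20]. An instance is a circuit that maps $z\in\{0,1\}^N$ to the $z$-th clause of a formula whose variables are numbered by $N$-bit strings.

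Let $A$ have states $0,1$, with $0$ initial and both accepting. At address $x$ its letters act as follows.

- $\mathsf{open}$ sends both states to $1$.
- $\mathsf{cmp}_{i,\beta}$ is the identity if $x_i=\beta$, and sends both states to $0$ otherwise.
- $\mathsf{close}$ is the relation $\{(0,0)\}$.

The block
$$\mathsf{erase}(z)=\mathsf{open}\ \mathsf{cmp}_{1,z_1}\cdots\mathsf{cmp}_{N,z_N}\ \mathsf{close}$$
has no run at address $z$. At every other address it sends both states to $0$. So a sequence of such blocks escapes $A$ iff it contains $\mathsf{erase}(z)$ for every $z$.

The controller goes through the variables in order and guesses one truth value for each. After each guess it goes through all $z$, and emits $\mathsf{erase}(z)$ whenever that truth value satisfies clause $z$. This needs polynomial space. Some accepting run has an escaping output iff the formula is satisfiable. Lemmas 17, 16 and 8 complete the reduction. ∎

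## 6 Multiplicity Three or More

### 6.1 Three nodes per class suffice

In the last proof, selecting one address destroyed the information held at all the others. With a third state, an address can be selected by permutations, which destroy nothing. The calculation below is a form of Barrington's construction [4].

**Theorem 19.** *If $\mathcal P$ is hereditary of multiplicity at least three, then $\mathrm{Def}(\mathcal P)$ is EXPSPACE-complete. Hardness holds with classes of size at most three, one letter and one pair.*

*Proof.* The upper bound holds for all data graphs [8, Theorem 24].

Let $A$ have state set $\mathbb Z_3$, initial state $0$ and accepting state $1$. At address $x$ its letters act as follows.

- $\mathsf{neg}_i$ maps $q$ to $(-1)^{x_i}q$.
- $\mathsf{add}(\epsilon)$, for $\epsilon=\pm1$, maps $q$ to $q+\epsilon$.
- $\mathsf{fold}$ is the relation $\{(0,0),(1,1),(2,0),(2,1)\}$.

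For $y\in\{0,1\}^N$, let $g_y$ be the concatenation of the letters $\mathsf{neg}_i$ with $y_i=1$. Then $g_y\,\mathsf{add}(\epsilon)\,g_y$ adds $\epsilon(-1)^{x\cdot y}$ to the state. Concatenating over $y$ in lexicographic order, put
$$\mathsf{shift}(z,\epsilon)=\prod_{y\in\{0,1\}^N} g_y\ \mathsf{add}\big(\epsilon(-1)^{N+z\cdot y}\big)\ g_y .$$
At address $x$ this word adds
$$\epsilon(-1)^N\sum_y(-1)^{(x+z)\cdot y}.$$
The sum vanishes if $x\ne z$. If $x=z$, the amount added is $\epsilon(-2)^N\equiv\epsilon\pmod 3$.

Define the blocks
$$\mathsf{up}(z)=\mathsf{shift}(z,1)\ \mathsf{fold},\qquad \mathsf{down}(z)=\mathsf{shift}(z,-1)\ \mathsf{fold}.$$
At addresses other than $z$ they fix every subset of $\{0,1\}$. At address $z$ they change the set of reachable states as follows.

| Before | After $\mathsf{up}(z)$ | After $\mathsf{down}(z)$ |
|---|---|---|
| $\{0\}$ | $\{1\}$ | $\{0,1\}$ |
| $\{1\}$ | $\{0,1\}$ | $\{0\}$ |
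| $\{0,1\}$ | $\{0,1\}$ | $\{0,1\}$ |

So each address is a memory cell, and the set $\{0,1\}$ permanently records a wrong access. Precisely:

> $(*)$ A sequence of blocks escapes $A$ iff, for every address $z$, its blocks for $z$ form a sequence in $(\mathsf{up}(z)\,\mathsf{down}(z))^*$.

The blocks are exponentially long, but a controller can emit them using $O(N)$ bits.

Now take a deterministic machine with one binary tape of $2^N$ cells, initially all $0$, that restores the tape to $0$ before accepting. Deciding acceptance is EXPSPACE-hard when the machine and $N$ in unary form the input.

The controller stores the state of the machine and its head position $z$. In each step it guesses the scanned bit $\beta$ and computes the bit $\beta'$ to be written. It then emits:

- $\mathsf{up}(z)$ if $(\beta,\beta')=(0,1)$;
- $\mathsf{down}(z)$ if $(\beta,\beta')=(1,0)$;
- $\mathsf{up}(z)\,\mathsf{down}(z)$ if $(\beta,\beta')=(0,0)$;
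- $\mathsf{down}(z)\,\mathsf{up}(z)$ if $(\beta,\beta')=(1,1)$.

It accepts when the simulated machine does. By $(*)$, the output of an accepting run escapes $A$ iff all guesses were correct and the tape ends as all $0$. Such a run exists iff the machine accepts. Lemmas 17, 16 and 8 complete the reduction. ∎

### 6.2 The length of witnesses

The same memory can have one cell for every valuation, in a graph with only $O(K)$ nodes.

**Theorem 20.** *For all sufficiently large $K$ and all $2\le k\le K$, there is a data graph with at most $8K+8$ nodes, classes of size at most three and $K^{O(1)}$ letters, together with a relation $\{\langle u,v\rangle\}$ that is definable with $k$ registers, such that every witness has length at least*
$$2^{K!/(K-k)!}.$$
*The same holds with only $K+2$ data values if classes of size eight are allowed.*

*Proof.* Let the address of $\nu$ be the concatenation of $\nu(1)-1,\dots,\nu(k)-1$ in binary, so that $N=k\lceil\log_2K\rceil$. There are $F=K!/(K-k)!$ addresses. Use the automaton $A$ of Theorem 19, for which $(*)$ holds with these addresses too.

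The controller runs a binary counter on the $F$ cells, taken in lexicographic order. An increment starts at the first cell. At cell $z$ the controller either emits $\mathsf{up}(z)$ and starts a new increment, or emits $\mathsf{down}(z)$ and moves to the next cell. It accepts after emitting $\mathsf{down}$ at the last cell.

By $(*)$, an escaping output must choose $\mathsf{up}$ exactly when the cell holds $0$. So there is exactly one such output. It counts from zero until the counter overflows, and it contains $2^F$ increments.

Enumerating valuations and emitting blocks takes $O(K\log K)$ bits and a controller of size $K^{O(1)}$. For large $K$, Lemmas 17 and 16 therefore apply. They give a graph with
$$(k+2)+(3K+2)+2(2K+2)\le 8K+8$$
nodes and the stated bound on witnesses.

The proof of Lemma 16 never compares values from different components. So all four components may draw their values from one set of size $K+2$. A class then has at most $1+3+2+2=8$ nodes. ∎

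Take $k=K$. With Lemma 9, the first part shows that the worst-case length of a shortest witness on $n$ nodes is $2^{2^{\Theta(n\log n)}}$, both in general and for classes of size at most three. The second part gives the lower bound $2^{(\delta-2)!}$ on graphs with $n\le8\delta$, where Lemma 9 gives the upper bound $2^{O(\delta^2\,\delta!)}$.

Now fix $k\ge2$. The proof of [8, Lemma 21] shows that a relation definable with $k$ registers has witnesses of length at most $2^{n^2(\delta+1)^k}$. The witnesses there are expressions, but each matches a witness in our sense of the same length. The second part of Theorem 20 gives the lower bound $2^{(1-o(1))\delta^k}$ with $n\le8\delta$. So at most the factor $O(n^2)$ can be removed from that exponent.

## 7 Discussion

The exponential space bound of [8] is already reached when every value occurs on at most three nodes. A hereditary restriction on the shape can lower it only if it leaves at most two nodes in all but boundedly many classes.

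Our upper bounds rely on having as many registers as needed. Without registers the values are invisible, and definability is PSPACE-complete even when they are all distinct [1]. On such graphs, adding registers brings the problem down to $\Sigma_2^p$. We have not classified the problem in which a bound on the number of registers is part of the input.

Theorem 20 uses polynomially many letters, and Lemma 8 removes them at the cost of polynomially many more nodes. We leave open whether witnesses of length $2^{2^{\Omega(n\log n)}}$ are also needed over a fixed alphabet with classes of size three.
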